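# The Finite-Sample Squared Wasserstein-2 Loss between Stochastic Differential Equations: Exact Expansion and Reconstruction Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sampling bias of the squared Wasserstein-2 ($W_2$) distance between the path laws of two stochastic differential equations (SDEs). Computed from $M$ trajectories of each, its mean exceeds the true value by an explicit functional of the two diffusion matrices divided by $\log M$, up to smaller terms. The expansion holds for arbitrary Itô processes in any dimension, under a moment condition alone. We use it to find what minimizing this loss reconstructs. Over a regular model class, the minimizer underestimates the spread of the trajectories by an exact multiple of $1/\log M$, while the time-decoupled loss has polynomially small error. Over unrestricted SDEs in dimension at least two, minimization is inconsistent even with unlimited data.

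**Keywords:** Wasserstein distance, stochastic differential equation, inverse problem, optimal matching, minibatch bias

## 1 Introduction

A common way to learn a stochastic differential equation

$$dX(t)=f(X(t),t)\,dt+\sigma(X(t),t)\,dB(t),\qquad t\in[0,T],\tag{1}$$

is to simulate a model and adjust its coefficients until the simulated trajectories resemble the observed ones. Xia et al. (2024a) proposed two losses for this purpose. One is the squared $W_2$ distance between path laws. The other, called time-decoupled, integrates the squared $W_2$ distances between one-time marginals.

The first loss uses more information, yet it performed worse in their experiments. For an Ornstein–Uhlenbeck process and batches of 16 trajectories, its relative error in $\sigma$ stayed between 0.66 and 0.68 as the data set grew from 64 to 1024 trajectories. They asked how the two losses compare, and whether minimizing the squared Wasserstein distance suffices to reconstruct an SDE. We study these questions for the loss that is minimized in practice, which is computed from finitely many trajectories.

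Earlier work gives bounds on this loss. On a fixed time grid, Xia et al. (2024b) bound the sampling error by a power of $M$ whose exponent vanishes as the grid is refined. In continuous time, the distance from a path law to its empirical measure is at most of order $(\log M)^{-1/2}$. This was shown for Brownian motion by Boissard and Le Gouic (2014) and for general Itô processes by He and Yuan (2026); see also Lei (2020) and Coste (2026). For two different laws, these results give an error $O((\log M)^{-1/2})$ in the loss, which we show is not the true order. Exact constants are known for the related problem of optimal quantization (Luschgy and Pagès, 2004; Dereich, 2008). In finite dimension, sharp orders for two different laws are known (Manole and Niles-Weed, 2024; Hundrieser et al., 2022). That sampling can shift the minimizer of a Wasserstein loss was observed by Bellemare et al. (2017) and Fatras et al. (2020).

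Our proofs borrow several ideas. Transport under a density constraint was studied by Korman and McCann (2015), and under an information constraint by Bai et al. (2020). The link with random coding appears in Saldi et al. (2015). We also use the block approximation of Carlier et al. (2017), the Gaussian entropic couplings described by Janati et al. (2020), Shannon's reverse water-filling (Cover and Thomas, 2006), and an analogue of the centroid condition for quantizers (Graf and Luschgy, 2000). The new step is to change the coupling of the high frequencies of two Itô processes while preserving both laws exactly.

## 2 Definitions and Outline

Let $H=L^2([0,T];\mathbb R^d)$, with norm $\|\cdot\|$, and let $\Pi(\mu,\nu)$ be the set of couplings of two laws on $H$.

**Definition 1.** Put $W_2^2(\mu,\nu)=\inf_{Q\in\Pi(\mu,\nu)}\mathbb E_Q\|X-Y\|^2$. Let $\mu^{\rm e}_M,\nu^{\rm e}_M$ be the empirical measures of independent samples of size $M$. The *finite-sample loss* is

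$$L_M(\mu,\nu)=\mathbb E\,W_2^2(\mu^{\rm e}_M,\nu^{\rm e}_M).\tag{2}$$

We consider Itô processes $dX=f\,dt+\sigma\,dB$ and $dY=\hat f\,dt+\hat\sigma\,d\hat B$, with laws $\mu$ and $\nu$. The Brownian motions have dimension $d'$. The coefficients are progressively measurable, and may be degenerate or path dependent.

**Definition 2.** Let $p\ge2$. A family of Itô processes is *$p$-regular* if:

1. $\mathbb E\big[|X(0)|^p+\big(\int_0^T(|f|^2+|\sigma|^2)\,dt\big)^{p/2}\big]$ is bounded over the family.
2. For each $\varepsilon>0$ there are an integer $N$ and a finite set $\mathcal A$ of matrices with the following property. Every member has an adapted $\mathcal A$-valued process $\alpha$, constant on each of $N$ equal intervals, with $\mathbb E\int_0^T|\sigma-\alpha|^2dt\le\varepsilon^2$.

For a finite family, condition 2 follows from condition 1, because adapted step processes are dense.

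The matrices $a=\sigma\sigma^{\mathsf T}$ and $\hat a=\hat\sigma\hat\sigma^{\mathsf T}$ are densities of quadratic variations, and hence are functions of the paths. Define

$$S(X,Y)=\int_0^T\operatorname{tr}\big[(a^{1/2}\hat a\,a^{1/2})^{1/4}\big]dt,\qquad \Sigma(\mu)=\mathbb E\,S(X,X)^2=\mathbb E\Big(\int_0^T\operatorname{tr}a^{1/2}dt\Big)^2.\tag{3}$$

For $d=1$ we have $S=\int_0^T|\sigma\hat\sigma|^{1/2}dt$. Finally, set

$$A=\int_0^{\pi/2}\sqrt{\sin u}\,du=1.1981\ldots,\qquad \kappa=\frac{2A^2}{\pi^2}=0.2909\ldots\tag{4}$$

The paper makes three contributions.

1. Section 3 expands $L_M(\mu,\nu)$ to second order for any two Itô processes, uniformly over regular families.
2. Section 4 computes the leading bias of the SDE reconstructed from a regular model class, and compares it with the time-decoupled loss.
3. Section 4 also shows that minimizing $L_M$ over unrestricted SDEs does not recover the coefficients.

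Section 5 works out two examples, and Section 6 lists open questions. The proofs are in the Appendix.

## 3 Squared $W_2$ distance between finite samples of two SDEs

**Theorem 1.** *Let $p>2$. As $M\to\infty$, uniformly over laws $\mu,\nu$ from a $p$-regular family,*

$$L_M(\mu,\nu)=\inf_{Q\in\Pi(\mu,\nu)}\mathbb E_Q\Big[\|X-Y\|^2+\frac{\kappa\,S(X,Y)^2}{\log M}\Big]+o\Big(\frac1{\log M}\Big).\tag{5}$$

*The inequality "$\ge$" also holds for $p=2$. For a fixed pair, with $p>2$,*

$$\lim_{M\to\infty}\log M\,\big(L_M(\mu,\nu)-W_2^2(\mu,\nu)\big)=\kappa\min_Q\mathbb E_Q\,S(X,Y)^2,\tag{6}$$

*where $Q$ ranges over the optimal couplings for $W_2(\mu,\nu)$. All statements remain true if only one of the two laws is sampled.*

The proof is in Appendix A. It assumes neither uniqueness nor regularity of the optimal coupling.

Sampling therefore acts as a penalty on the model's noise. A matching of $M$ trajectories carries about $\log M$ nats of information, which is enough to align only the frequencies below a multiple of $\log M$. The remaining frequencies are nearly Gaussian, and their mismatch costs $\kappa S^2/\log M$. A model with less noise pays less.

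Xia et al. (2024a) evaluate the loss on a time grid of mesh $\Delta t$. This changes $L_M$ by $O(\sqrt{\Delta t})$, as in their Theorem 2. So Eq. (5) also holds for the discretized loss when $\Delta t=o((\log M)^{-2})$.

## 4 Reconstruction with the path-space and time-decoupled losses

Fix $x_0\in\mathbb R^d$ and $\Lambda<\infty$. Let $\mathcal C$ be the set of laws of SDEs started at $x_0$ whose coefficients are $\Lambda$-Lipschitz in $(x,t)$ and are bounded by $\Lambda$ at $(x_0,0)$. Standard moment estimates show that this family is $p$-regular for every $p$.

We observe $n\ge M$ independent trajectories from $\mu\in\mathcal C$. Let $\mu^{\rm b}$ be the empirical measure of a uniformly chosen batch of $M$ of them. The training objective, with fresh simulations for each batch, is

$$J(\nu)=\mathbb E\big[W_2^2(\mu^{\rm b},\nu^{\rm e}_M)\mid\text{data}\big].\tag{7}$$

The case $n=M$ is full-batch training. The time-decoupled objective $\tilde J$ replaces $W_2^2$ in Eq. (7) by $\int_0^TW_2^2(\mu^{\rm b}(t),\nu^{\rm e}_M(t))\,dt$.

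An *observable* is a smooth function $\varphi(x,t)$ whose $x$-derivatives of orders two and three are bounded, and for which $\partial_t\nabla\varphi$ has linear growth. Write

$$\nu[\varphi]=\mathbb E\int_0^T\varphi(Y(t),t)\,dt .$$

Let $\Phi_\lambda$ be the flow of the vector field $\nabla\varphi(\cdot,t)$, applied to a path at each time $t$. A class $\mathcal M$ *can adjust* $\varphi$ if, for every $\nu\in\mathcal M$ in some $W_2$-neighborhood of $\mu$, the image law $\Phi_\lambda\nu$ belongs to $\mathcal M$ for all sufficiently small $|\lambda|$.

The basic example is $\varphi=\frac12|x-\bar x(t)|^2$, for a smooth curve $\bar x$ with $\bar x(0)=x_0$. Then $\Phi_\lambda$ is dilation about $\bar x$, so a model with a trainable output scale can adjust $\varphi$.

**Theorem 2.** *Let $\mu\in\mathcal M\subset\mathcal C$. Let $\nu^*$ and $\tilde\nu$ be measurable minimizers over $\mathcal M$ of $J$ and $\tilde J$. As $M\to\infty$, with any $n\ge M$, the following hold.*

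*(a) $W_2(\mu,\nu^*)\to0$ and $J(\nu^*)\log M\to\kappa\Sigma(\mu)$ in probability.*

*(b) If $\mathcal M$ can adjust the observable $\varphi$, then in probability*

$$\log M\,\big(\nu^*[\varphi]-\mu[\varphi]\big)\longrightarrow-\frac\kappa2\,\mathbb E\Big[\int_0^T\operatorname{tr}a^{1/2}dt\int_0^T\operatorname{tr}\big(a^{1/2}\nabla^2\varphi(X(t),t)\big)dt\Big].\tag{8}$$

*(c) For every observable $\varphi$ and every $\gamma<\min(1/4,1/d)$, we have $\tilde\nu[\varphi]-\mu[\varphi]=O_{\mathbb P}(M^{-\gamma})$.*

The proof is in Appendix B. For a model with a trainable scale, Eq. (8) becomes

$$\mathbb E_{\nu^*}\|Y-\bar x\|^2=\mathbb E_\mu\|X-\bar x\|^2-\frac{\kappa\,\Sigma(\mu)+o_{\mathbb P}(1)}{\log M}.\tag{9}$$

The deficit depends on the batch size. To leading order it depends neither on the amount of data nor on the model class.

We measure the error in the coefficients by

$$\mathcal E^2=\mathbb E\int_0^T\big(|\hat f-f|^2+|\hat\sigma-\sigma|^2\big)(Y(t),t)\,dt.\tag{10}$$

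Synchronous coupling and Gronwall's inequality give $W_2(\mu,\nu)\le C\mathcal E$, where $C$ depends only on the true SDE and $T$. Hence, when $\Sigma(\mu)>0$, Eq. (9) forces $\mathcal E\ge c/\log M$ with probability tending to one.

Without a bound on the Lipschitz constants, consistency itself fails. We state this for $L_M$, which is the training objective with unlimited data.

**Theorem 3.** *Let $d=d'\ge2$ and $\mu\in\mathcal C$ with $\Sigma(\mu)>0$. Let $L_M^{\inf}$ be the infimum of $L_M(\mu,\nu)$ over all laws $\nu$ on $H$ with finite second moment.*

*(a) For every $c>0$, $L_M^{\inf}$ is also the infimum over SDEs started at $x_0$ with $\hat\sigma=cI$ and smooth, compactly supported drift. Moreover,*

$$\limsup_{M\to\infty}\frac{L_M^{\inf}}{L_M(\mu,\mu)}\le A^{-2}<0.7 .$$

*(b) There is $\varepsilon_0>0$ such that, for all large $M$, every SDE with Lipschitz coefficients started at $x_0$ that satisfies $L_M(\mu,\nu)\le1.4\,L_M^{\inf}$ has $\mathcal E\ge\varepsilon_0$.*

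The proof is in Appendix C. Thus the optimal value of the loss is the same at every constant noise level, and every near-minimizer stays a fixed distance from the truth. Part (b) applies to every choice of coefficients generating $\nu$, so it is not caused by the non-uniqueness of $\hat\sigma$ given $\hat a$.

## 5 Examples

**Example 1.** Consider the Ornstein–Uhlenbeck process from Example 3 of Xia et al. (2024a):

$$dX=(0.02t-0.1X)\,dt+\sigma\,dB,\qquad X(0)=0,\quad T=63,\quad\sigma=0.4 .$$

Suppose that only $\sigma$ is fitted, within a compact interval of positive numbers containing $0.4$ in its interior. Changing $\sigma$ dilates the process about its mean $\bar x$. Here $\mathbb E\|X-\bar x\|^2=v\sigma^2$ with $v\approx290$, and $\Sigma=\sigma^2T^2$. Eq. (9) gives

$$\frac{\sigma^*}{\sigma}=1-\frac{\kappa T^2/(2v)+o_{\mathbb P}(1)}{\log M},\qquad\frac{\kappa T^2}{2v}\approx1.99 .$$

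The leading term is $0.36$ at $M=256$, and it falls to $0.01$ only near $M=10^{86}$. Xia et al. report errors between 0.53 and 0.68 for the path-space loss. They also fit the drift and use a finite grid, so the comparison is only qualitative.

**Example 2.** Let $dX=bX\,dt+\sigma X\,dB$ and $dY=\hat bY\,dt+\hat\sigma Y\,dB$ be scalar, with $\sigma,\hat\sigma>0$ and $X(0)=Y(0)=1$. Each $Y(t)$ is an increasing function of $X(t)$. The synchronous coupling is therefore the unique optimal one at every time, and hence also on path space. So the two population losses are equal. Nevertheless,

$$L_M(\mu,\nu)-W_2^2(\mu,\nu)\sim\frac{\kappa\,\sigma\hat\sigma}{\log M}\,\mathbb E\Big(\int_0^T\sqrt{X(t)Y(t)}\,dt\Big)^2,$$

whereas the sampling bias of the time-decoupled loss is polynomially small.

## 6 Summary and Conclusions

Computing the path-space squared $W_2$ loss from $M$ trajectories adds an explicit noise penalty of order $1/\log M$. For regular models this produces the bias in Eq. (8), from which the time-decoupled loss is free. For unrestricted models in dimension at least two, minimizing the loss is not sufficient for reconstruction.

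Three questions remain open. We have no rate for the remainder in Eq. (5). We identify the bias only for observables that the model can adjust, rather than for every parameter of a general family. Finally, we do not know whether Theorem 3(b) holds for $d=1$, or how fast the Lipschitz constants may grow with $M$ before consistency is lost.

## Appendix A. Proof of Theorem 1

Rescaling time multiplies both sides of Eq. (5) by the same factor, so we take $T=1$. Put $R=\log M$ and $\operatorname{cost}(Q)=\int\|x-y\|^2dQ$. Optimal plans are always chosen measurably (Villani, 2009, Corollary 5.22).

The integrand $\mathfrak s(\sigma,\hat\sigma)$ of $S$ is the sum of the square roots of the singular values of $\sigma^{\mathsf T}\hat\sigma$. It is continuous and homogeneous of degree one in $z=(\sigma,\hat\sigma)$. So for each $\theta>0$ we have $|\mathfrak s(z)-\mathfrak s(z')|\le\theta|z|+C_\theta|z-z'|$. Consequently,

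$$\mathbb E S^2\text{ is uniformly continuous in }(\sigma,\hat\sigma)\text{ on bounded subsets of }L^2(\Omega\times[0,1]).\tag{A.1}$$

### A.1 Samples and couplings of bounded density

**Lemma 1.** *(a) There is a coupling $Q\le M\,\mu\otimes\nu$ with $\operatorname{cost}(Q)=\mathbb EW_2^2(\mu,\nu_M^{\rm e})\le L_M(\mu,\nu)$.*

*(b) Let $p>2$. Suppose that $Q_0\le b\,\mu\otimes\nu$ has mass at least $1-\theta$ and marginals dominated by $\mu$ and $\nu$. Then*

$$L_M(\mu,\nu)\le\operatorname{cost}(Q_0)+C\big(\theta+\sqrt{b/M}\big)^{1-2/p},$$

*where $C$ depends only on the $p$th moments of $\mu$ and $\nu$.*

*Proof.* (a) An optimal plan between $\mu$ and $\nu_M^{\rm e}$ is dominated by $\sum_j\mu\otimes\delta_{Y_j}$. Let $Q$ be its expectation. The inequality is Jensen's, since $W_2^2$ is convex.

(b) Let $g$ be the density of $Q_0$, and give the pair $(X_i,Y_j)$ the weight $g(X_i,Y_j)/M^2$. Given $X_i$, $M$ times the $i$th row sum has mean at most $1$ and variance at most $b/M$. The same holds for columns.

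Scale down the rows, and then the columns, whose sums exceed $1/M$. This removes expected mass at most $2\sqrt{b/M}$ and leaves expected cost at most $\operatorname{cost}(Q_0)$. Complete the result to a coupling of the two empirical measures. The expectation of the added part has mass at most $\theta+2\sqrt{b/M}$ and marginals dominated by $\mu$ and $\nu$. Hölder's inequality bounds its cost. ∎

Call a joint law *$(\eta,\theta)$-spread* if it is the sum of two nonnegative measures, one at most $M^{1-\eta}$ times the product of the marginals of the law, and the other of mass at most $\theta$. This property is preserved when separate Markov kernels are applied to the two coordinates.

Let $x_k\in\mathbb R^d$, $k\ge1$, be the coefficients of $x\in H$ in the basis $1,\sqrt2\cos\pi t,\sqrt2\cos2\pi t,\ldots$. Integration by parts and the Burkholder–Davis–Gundy inequality show that a $p$-regular family satisfies

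$$\sup_k\mathbb E|kX_k|^p\le C.\tag{A.2}$$

**Lemma 2.** *Let $\mu,\nu$ satisfy Eq. (A.2) with $p>2$, and let $0<\eta<1/2$. If $Q\in\Pi(\mu,\nu)$ is $(\eta,\theta)$-spread, then for large $M$*

$$L_M(\mu,\nu)\le\operatorname{cost}(Q)+C\theta^{1-2/p}/R+CM^{-c}.$$

*Here $C$ does not depend on $\eta$ or $\theta$, and $c=c(d,p,\eta)>0$.*

*Proof.* For an integer $n\ge1$ define

$$b(x)^2=\frac1n\sum_{k\le n}k^2|x_k|^2+n\sum_{k>n}|x_k|^2.$$

By Minkowski's inequality, $b(X)$ and $b(Y)$ are bounded in $L^p$, uniformly in $n$.

Split $\{b\le2^n\}$ into the shells $\{b\le1\}$, indexed by $j=0$, and $\{2^{j-1}<b\le2^j\}$ for $1\le j\le n$. Divide shell $j$ into cells by recording, for each $k\le n$, the lattice cube of side $2^jk/n^2$ that contains $x_k$.

In the coordinates $kx_k/2^j$, the shell lies in the ball of radius $\sqrt n$ in $\mathbb R^{dn}$. Each product of cubes has diameter at most $\sqrt{dn}$ and volume $(n!/n^n)^{2d}\ge e^{-2dn}$. Comparing volumes shows that there are at most $e^{C_0n}$ cells in total. If $x,x'$ lie in one cell of shell $j$, then Cauchy–Schwarz gives

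$$|\langle x-x',y\rangle|\le\frac{\sqrt d\,2^j}{n^2}\sum_{k\le n}k|y_k|+\frac{2^{j+1}b(y)}n\le\frac{C(1+b(x))\,b(y)}n.\tag{A.3}$$

Take $n=\lfloor R/(4C_0)\rfloor$, so that there are at most $M^{1/4}$ cells. Let $Q_1$ be the part of $Q$ of mass at most $\theta$, and let $\mu_1$ be its first marginal. For each cell $D$ with $\mu_1(D)\ge M^{-1/2}$, replace $Q_1$ on $D\times H$ by

$$\mu_1|_D\otimes Q_1(D\times\cdot)/\mu_1(D).$$

This preserves both marginals. By Eq. (A.3) and Hölder's inequality, it changes the cost by at most $C\theta^{1-2/p}/n$.

The new pieces sum to at most $M^{1/2}\mu\otimes\nu$. The untouched part of $Q_1$ has mass at most $M^{-1/4}+C2^{-pn}$. Apply Lemma 1(b) to the rest of the modified coupling, whose density is at most $2M^{1-\eta}$. ∎

### A.2 Separating the high frequencies

Fix small $\delta,\varepsilon>0$. Take $N,\mathcal A,\alpha$ from Definition 2, and set $K=\lceil\delta R/N\rceil$. For large $R$ we have $\delta R\le NK\le N(K+1)\le2\delta R$.

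Constants $C$ depend only on the family. Constants in $O(\cdot)$ and $o(\cdot)$ may also depend on $\delta$ and $\varepsilon$. We write $u\lesssim v$ if

$$\limsup_{\delta\to0}\ \limsup_{\varepsilon\to0}\ \limsup_{R\to\infty}\ \sup R\,(u-v)\le0,$$

where the supremum is over the family and all joint laws under consideration. We write $u\approx v$ if this holds in both directions.

Put $\omega_k=\pi Nk$. On the interval $[i/N,(i+1)/N)$ define $e_{i0}=\sqrt N$ and, for $k\ge1$,

$$e_{ik}=\sqrt{2N}\cos\omega_k(t-i/N),\qquad\psi_{ik}=\sqrt{2N}\sin\omega_k(t-i/N).$$

Let $X_{ik}=\int Xe_{ik}\,dt$, and let $\alpha_i$ be the value of $\alpha$ on this interval. For $k\ge1$, integration by parts gives

$$\omega_kX_{ik}=-\int\psi_{ik}\,dX=\alpha_i\xi_{ik}+r_{ik},\qquad\xi_{ik}=-\int\psi_{ik}\,dB,$$

which defines $r_{ik}$. The $\xi_{ik}$ are independent standard normal vectors, and $(\xi_{ik})_k$ is independent of $\alpha_i$. Itô's isometry, and Bessel's inequality for the drift, give

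$$\frac1N\sum_i\mathbb E|\omega_kX_{ik}|^2\le C,\qquad\frac1N\sum_i\mathbb E|r_{ik}|^2\le4\varepsilon^2+d_k,\qquad\sum_kd_k\le C.\tag{A.4}$$

Call $k$ *low* if $k\le K$, and *high* if $K<k\le K^2$. Let $X^L$ and $X^H$ be the corresponding projections. The modes $k>K^2$ have total expected squared norm $O(R^{-2})$ and are negligible in what follows.

For an array $g$ of vectors in $\mathbb R^{d'}$, put

$$\Xi(\alpha,g)=\sum_i\sum_{k\text{ high}}\omega_k^{-1}\alpha_ig_{ik}\,e_{ik}.$$

Since $N\sum_{k>K}\omega_k^{-2}\le1/(\delta R)$, Eq. (A.4) implies

$$\mathbb E\|X^H\|^2\le\frac C{\delta R},\qquad\mathbb E\|X^H-\Xi(\alpha,\xi)\|^2\le\frac{4\varepsilon^2}{\delta R}+O(R^{-2}).\tag{A.5}$$

Set $\tau_0=R^{-2}$ and $\tau_k=\delta^2(k/K)^2/\omega_k$ for $1\le k\le K$. With fresh independent standard normal vectors $\zeta_{ik}$, form the noisy record

$$U=\big(\alpha,\ (X_{ik}+\tau_k\zeta_{ik})_{i,\ k\le K}\big).$$

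Below, $I(\cdot\,;\cdot)$ denotes mutual information.

**Lemma 3.** *(a) $I(U;X,\alpha)\le C\sqrt\delta\,R+O(\log R)$.*

*(b) On an extended probability space there is a standard normal array $G$, independent of $U$, such that for each fixed $\delta$*

$$\lim_{\varepsilon\to0}\limsup_{R\to\infty}\ \sup R\,\mathbb E\|X^H-\Xi(\alpha,G)\|^2=0.$$

*Proof.* Consider vectors $v_{ik}$, $1\le k\le K$, observed in independent Gaussian noise of standard deviation $\delta^2(k/K)^2$. Suppose that $N^{-1}\sum_i\mathbb E|v_{ik}|^2\le b$. By the Gaussian channel bound (Cover and Thomas, 2006, Chapter 9) and concavity of the logarithm, the observations carry information at most

$$\frac{dN}2\sum_{k=1}^K\log\Big(1+\frac{bK^4}{\delta^4k^4}\Big)\le d\,\delta R\int_0^1\log\Big(1+\frac b{\delta^4u^4}\Big)du.\tag{A.6}$$

The entropy of $\alpha$ is $O(1)$, and the modes $k=0$ contribute $O(\log R)$. Taking $v_{ik}=\omega_kX_{ik}$ and $b=C$ bounds Eq. (A.6) by $C\delta\log(2/\delta)R$. This proves (a).

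For (b), let $\xi^L$ and $\xi^H$ be the low and high parts of $\xi$. They are independent, so

$$I(U;\xi^H)\le I(U;\xi^H\mid\xi^L)\le O(1)+I(U;\xi^H\mid\xi^L,\alpha).$$

Given $(\xi^L,\alpha)$, the record $U$ is equivalent to noisy observations of the $X_{i0}$ and the low $r_{ik}$. By data processing, the last term is at most the information that these observations carry about the $X_{i0}$ and $r_{ik}$.

At most $C/\varepsilon^2$ indices $k$ have $d_k>\varepsilon^2$, and they contribute $O(\log R)$. For the others, use Eq. (A.6) with $b=5\varepsilon^2$. The integral is at most $Cb^{1/4}/\delta$, so

$$I(U;\xi^H)\le C\sqrt\varepsilon\,R+O(\log R).$$

Talagrand's (1996) inequality states that $W_2^2(P,\mathcal N)\le2\,\mathrm{KL}(P\,|\,\mathcal N)$ for the standard normal law $\mathcal N$ in any dimension. Apply it to the conditional law of $\xi^H$ given $U$. We obtain a standard normal $G$, independent of $U$, with $\mathbb E|\xi^H-G|^2\le2I(U;\xi^H)$.

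Put $\Gamma=\varepsilon^{-1/8}$, and treat the intervals with $|\alpha_i|\le\Gamma$ and $|\alpha_i|>\Gamma$ separately. On the latter, use that $\alpha_i$ is independent of $(\xi_{ik})_k$ and also of $G$. This gives

$$\mathbb E\|\Xi(\alpha,\xi-G)\|^2\le\frac{C\varepsilon^{1/4}}{\delta^2R}+\frac C{\delta R}\,\mathbb E\int|\alpha|^2\mathbf 1_{|\alpha|>\Gamma}\,dt+o(1/R).$$

Condition 2 of Definition 2 makes $|\sigma|^2$ uniformly integrable over the family. Also,

$$|\alpha|\mathbf 1_{|\alpha|>\Gamma}\le2|\alpha-\sigma|+|\sigma|\mathbf 1_{|\sigma|>\Gamma/2}.$$

So the expectation on the right tends to zero with $\varepsilon$, uniformly over the family. Combine this with Eq. (A.5). ∎

### A.3 Recoupling the high frequencies

Take any joint law of $(X,\sigma,B,\alpha)$ and $(Y,\hat\sigma,\hat B,\hat\alpha)$, and form $U,\hat U$ with independent noises. We call $(\alpha,\hat\alpha)$ the *label*. It takes at most $|\mathcal A|^{2N}$ values.

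For each label, fix singular value decompositions

$$\alpha_i^{\mathsf T}\hat\alpha_i=\sum_js_{ij}u_{ij}v_{ij}^{\mathsf T},$$

with $u_{ij}=v_{ij}$ when $\alpha=\hat\alpha$. For $m=(i,j,k)$ with $k$ high, and arrays $g,\hat g$, put

$$w_m=s_{ij}/\omega_k^2,\qquad g_m=u_{ij}\cdot g_{ik},\qquad\hat g_m=v_{ij}\cdot\hat g_{ik}.$$

Then $\langle\Xi(\alpha,g),\Xi(\hat\alpha,\hat g)\rangle=\sum_mw_mg_m\hat g_m$. By Eq. (A.5) and Cauchy–Schwarz,

$$\mathbb E\langle X,Y\rangle\approx\mathbb E\langle X^L,Y^L\rangle+\mathbb E\sum_mw_m\xi_m\hat\xi_m.\tag{A.7}$$

If $0\le c_m\le w_m$ depends only on the label, then

$$\mathbb E\sum_mc_m(\xi_m^2-1)=O(R^{-3/2}),\tag{A.8}$$

and likewise for $\hat\xi$. Indeed, with the label frozen at any one value, the sum has $L^2$ norm at most $(2\sum w_m^2)^{1/2}=O(R^{-3/2})$, and the number of labels does not grow with $R$.

Now let $\rho_m\in[0,1]$ depend only on the label. We construct a new coupling in two steps.

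1. Conditionally on all preceding variables, draw arrays $G^*,\hat G^*$ such that the pairs $(G_m^*,\hat G_m^*)$ are independent and jointly normal, with standard marginals and correlation $\rho_m$. Then $Z=(U,G^*)$ has the law of $(U,G)$ from Lemma 3. The same holds for $\hat Z=(\hat U,\hat G^*)$.
2. Draw $(X^*,\sigma^*)$ from the conditional law of $(X,\sigma)$ given $(U,G)=Z$. Independently, draw $(Y^*,\hat\sigma^*)$ from $\hat Z$ in the same way.

Thus $(X^*,\sigma^*,Z)$ has the law of $(X,\sigma,U,G)$, and similarly for $Y^*$. In particular, **$X^*$ and $Y^*$ have exactly the laws $\mu$ and $\nu$.** Put $\bar S=N^{-1}\sum_{i,j}\sqrt{s_{ij}}$.

**Lemma 4.** *(a) We have*

$$\mathbb E\langle X^*,Y^*\rangle\approx\mathbb E\langle X^L,Y^L\rangle+\mathbb E\sum_mw_m\rho_m,$$

$$\frac{\mathbb ES(X^*,Y^*)^2}R\approx\frac{\mathbb E\bar S^2}R\approx\frac{\mathbb ES(X,Y)^2}R .$$

*(b) Put $\eta=\delta^{1/4}$ and $\mathcal I=-\frac12\sum_m\log(1-\rho_m^2)$. If $\mathcal I\le(1-2\eta)R$ for every label, then the law of $(Z,\hat Z)$ is $(\eta,C\eta+o(1))$-spread.*

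*Proof.* (a) For low $k$, both $X_{ik}$ and $X^*_{ik}$ are at $L^2$ distance $\sqrt d\,\tau_k$ from the same entry of $U$. By Eq. (A.4), replacing $X^L,Y^L$ by $X^{*L},Y^{*L}$ changes the expected inner product by at most

$$CN\sum_{k=1}^K\frac{\tau_k}{\omega_k}+O(R^{-2})\le\frac{C\delta}R+O(R^{-2}).$$

For the high modes, Lemma 3(b) and Eq. (A.5) let us replace $X^{*H},Y^{*H}$ by $\Xi(\alpha,G^*),\Xi(\hat\alpha,\hat G^*)$. This proves the first claim.

The second claim follows from Eq. (A.1). Indeed, $\sigma$ and $\sigma^*$ are both within $\varepsilon$ of $\alpha$ in $L^2$, and the same holds with hats.

(b) The log-density of $(Z,\hat Z)$ relative to the product of its marginals is $\iota(U,\hat U)+\ell(G^*,\hat G^*)$. Here $\iota$ is the corresponding log-density for $(U,\hat U)$, and

$$\ell(g,\hat g)=\mathcal I+\sum_m\frac{\rho_m}{1-\rho_m^2}\Big[g_m\hat g_m-\frac{\rho_m}2(g_m^2+\hat g_m^2)\Big].\tag{A.9}$$

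We have $\mathbb E\iota=I(U;\hat U)\le I(U;X,\alpha)$, and the negative part of $\iota$ has mean at most $1$. Lemma 3(a) and Markov's inequality give $\mathbb P(\iota>\eta R/2)\le C\eta+o(1)$.

Given the label, $\ell(G^*,\hat G^*)$ has mean $\mathcal I$ and variance $\sum\rho_m^2\le2R$. So $\mathbb P(\ell>\mathcal I+\eta R/2)=o(1)$. Outside these two events, the density is at most $M^{1-\eta}$. ∎

### A.4 Choosing the correlations

For a budget $R'\in[R/4,R]$, define $\beta$ and $x_m$ by

$$\frac1\beta=\frac{\bar S^2}{\pi^2R'^2},\qquad x_m=\frac{\omega_k}{\sqrt{\beta s_{ij}}},\qquad\text{so that}\quad\beta w_m=x_m^{-2}.$$

Indices with $s_{ij}=0$ have $x_m=\infty$ and $\rho_m=0$. Labels with $\bar S=0$ have all $w_m=0$. For them we set $1/\beta=0$ and $\rho_m=0$, and they contribute nothing to the costs below.

Let $F\ge0$ be nonincreasing, with $\int_0^xF\le C\sqrt x$ and $F(x)\le Cx^{-2}$. When $\bar S>0$,

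$$0\le R'\int_0^\infty F\,dx-\sum_mF(x_m)\le C\sqrt\delta\,R+O(1).\tag{A.10}$$

To see this, write $x_m=kh_{ij}$. The meshes $h_{ij}$ satisfy $\sum h_{ij}^{-1}=R'$. For a single mesh $h$,

$$h^{-1}\int_{(K+1)h}^{K^2h}F\ \le\sum_{k\text{ high}}F(kh)\le\ h^{-1}\int_0^\infty F .$$

The gap is at most $C\sqrt{(K+1)/h}+C(Kh)^{-2}$. Sum over $i,j$, using $\sum h_{ij}^{-1/2}\le(d'NR')^{1/2}$ and $\sum h_{ij}^{-2}\le R'^2$.

Define $\rho(x)\in(0,1)$ by $\rho/(1-\rho^2)=x^{-2}$. Its inverse is $x(\rho)=\sqrt{(1-\rho^2)/\rho}$. The functions

$$F_1=-\tfrac12\log(1-\rho^2),\qquad F_2=\frac{1-\rho}{x^2}=\frac\rho{1+\rho}$$

satisfy the hypotheses of Eq. (A.10). By Fubini's theorem,

$$\int_0^\infty F_1\,dx=\int_0^1\frac{\rho\,x(\rho)}{1-\rho^2}\,d\rho=A,\qquad\int_0^\infty F_2\,dx=\int_0^1\frac{d\rho}{x(\rho)}=A .$$

Take $\rho_m=\rho(x_m)$ and $R'=(1-2\eta)R/A$, where $\eta$ is either $0$ or $\delta^{1/4}$. Then Eq. (A.10) gives $\mathcal I\le(1-2\eta)R$ and

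$$2\,\mathbb E\sum_mw_m(1-\rho_m)\approx\mathbb E\,\frac{2AR'}\beta\approx\frac{\kappa\,\mathbb E\bar S^2}R.\tag{A.11}$$

### A.5 The two bounds

**Upper bound.** Start from any coupling $(X,Y)$, and recouple with the correlations of Section A.4 for $\eta=\delta^{1/4}$. Lemmas 4(b) and 2 give $L_M\lesssim\mathbb E\|X^*-Y^*\|^2$.

The two couplings have the same marginals. Use Eq. (A.7), Lemma 4(a), the inequality $2\xi_m\hat\xi_m\le\xi_m^2+\hat\xi_m^2$, and Eq. (A.8):

$$\mathbb E\|X^*-Y^*\|^2-\mathbb E\|X-Y\|^2\approx2\,\mathbb E\sum_mw_m(\xi_m\hat\xi_m-\rho_m)\lesssim2\,\mathbb E\sum_mw_m(1-\rho_m).$$

By Eq. (A.11) and Lemma 4(a), the right side is $\approx\kappa\,\mathbb ES(X,Y)^2/R$. This proves "$\le$" in Eq. (5).

**Lower bound.** Take $Q\le M\mu\otimes\nu$ from Lemma 1(a). Attach $(\sigma,B,\alpha)$ to $X$ and $(\hat\sigma,\hat B,\hat\alpha)$ to $Y$, conditionally independently given $(X,Y)$. The extended law is still at most $M$ times the product of its two marginals.

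Use the correlations of Section A.4 with $\eta=0$, and let $\ell=\ell(\xi,\hat\xi)$ be as in Eq. (A.9). For each frozen label, $e^\ell$ has mean one under the product law. Hence $\mathbb Ee^{\ell-R}\le|\mathcal A|^{2N}$. Since $z\le e^z$ and $1/\beta=O(R^{-2})$,

$$\mathbb E[(\ell-R)/\beta]\le O(R^{-2}).$$

Also, $\mathbb E[(R-\mathcal I)/\beta]\approx0$ by Eq. (A.10). Because $\rho_m/(1-\rho_m^2)=\beta w_m$, Eqs. (A.9) and (A.8) now yield

$$\mathbb E\sum_mw_m\xi_m\hat\xi_m=\mathbb E\,\frac{\ell-\mathcal I}\beta+\frac12\,\mathbb E\sum_mw_m\rho_m(\xi_m^2+\hat\xi_m^2)\lesssim\mathbb E\sum_mw_m\rho_m.$$

Next, recouple with *all correlations equal to one*, and call the result $(X^*,Y^*)$. By Eq. (A.7), Lemma 4(a) and Eq. (A.11),

$$\operatorname{cost}(Q)-\mathbb E\|X^*-Y^*\|^2\approx2\,\mathbb E\sum_mw_m(1-\xi_m\hat\xi_m)\gtrsim\frac{\kappa\,\mathbb ES(X^*,Y^*)^2}R.$$

The pair $(X^*,Y^*)$ is admissible in the infimum in Eq. (5), so "$\ge$" follows. This argument used only second moments. It bounds $\mathbb EW_2^2(\mu,\nu_M^{\rm e})\le L_M$ from below, which also gives the one-sample statement.

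**A fixed pair.** The set $\Pi(\mu,\nu)$ is weakly compact, and the cost is continuous on it. So is $Q\mapsto\mathbb E_QS^2$. To see this, approximate the maps from a path to $a^{1/2}$ and to $\hat a^{1/2}$ by bounded Lipschitz maps, in $L^2(\mu)$ and $L^2(\nu)$, and apply Eq. (A.1).

Testing Eq. (5) with optimal couplings gives the upper bound in Eq. (6). Minimizers in Eq. (5) have cost at most $W_2^2+C/R$, so all their limit points are optimal couplings. This gives the lower bound. ∎

## Appendix B. Proof of Theorem 2

**Lemma 5.** *Let $X$ and $Y^M$ be Itô processes on one filtered space, driven by the same Brownian motion, with laws $\mu$ and $\nu_M$. Assume condition 1 of Definition 2 with $p=2$. If $Y^M\to X$ and $\sigma^M\to\sigma$ in $L^2(\Omega\times[0,T])$, then*

$$\liminf_{M\to\infty}R\,L_M(\mu,\nu_M)\ge\kappa\Sigma(\mu).$$

*Proof.* The family is $2$-regular. Indeed, a step approximation of $\sigma$ serves for all large $M$, and the finitely many other members can be approximated on a common finer grid.

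Pass to a subsequence on which $RL_M$ is bounded. On an extended space, let $(X',Y^M)$ attain the infimum in Eq. (5). Then $\mathbb E\|X'-X\|^2\to0$, and $X'$ and $X$ both have law $\mu$. Approximating $x\mapsto a(x)^{1/2}$ by bounded Lipschitz maps in $L^2(\mu)$ shows that $a(X')^{1/2}-a(X)^{1/2}\to0$ in $L^2$. By Eq. (A.1), $\mathbb ES(X',Y^M)^2\to\Sigma(\mu)$. Apply the lower bound of Theorem 1. ∎

Let $\Psi(x,t)$ be a smooth map into a Euclidean space. Assume that its first and second $x$-derivatives are bounded and that $\partial_t\Psi$ has linear growth. Let $J^\Psi$ be the objective in Eq. (7), computed after applying $\Psi$ to every trajectory.

**Lemma 6.** $\displaystyle\sup_{\nu\in\mathcal C}|J^\Psi(\nu)-L_M(\Psi\mu,\Psi\nu)|=o_{\mathbb P}(1/R)$.

*Proof.* Suppose that two members of $\mathcal C$ have coefficients agreeing to within $\theta$ on the ball of radius $1/\theta$ about $x_0$. By Gronwall's inequality and the uniform moment bounds, they are within $C\theta$ in $W_2$. Discretizing the Lipschitz coefficients therefore gives an $R^{-2}$-net of $\mathcal C$ with at most $\exp(R^C)$ points.

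The square roots of both losses are Lipschitz in $\nu$, as one sees by coupling the simulated samples. They are also uniformly $O_{\mathbb P}(1)$. So it suffices to treat the net.

Replace every observed or simulated path of norm greater than $n^{1/10}$ by zero. By the fourth moment bound, this changes both square roots by $O_{\mathbb P}(n^{-1/10})$, uniformly in $\nu$. A given observation enters the batch with probability $M/n$, and then has weight $1/M$. Changing it therefore changes the truncated objective by at most $Cn^{-4/5}$.

McDiarmid's (1989) inequality bounds the probability of a deviation $R^{-2}$ from the mean by $2\exp(-cR^{-4}n^{3/5})$. Since $n\ge M$, a union bound over the net finishes the proof. ∎

**Proof of (a).** By Theorem 1 and Lemma 6,

$$J(\nu^*)\le J(\mu)=\kappa\Sigma(\mu)/R+o_{\mathbb P}(1/R).\tag{B.1}$$

Since $W_2^2\le L_M$, Lemma 6 then gives $W_2(\mu,\nu^*)\to0$ in probability.

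Let $\nu_M\in\mathcal C$ be any deterministic sequence converging to $\mu$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which the coefficients converge locally uniformly. Drive these equations with one Brownian motion. By Gronwall's inequality, the solutions and their diffusion coefficients converge in $L^2$, and the limit has law $\mu$. By Itô's formula, Lemma 5 applies to their images under $\Psi$.

As the sequence was arbitrary, the resulting lower bound is uniform over shrinking neighborhoods of $\mu$ in $\mathcal C$. With Lemma 6, we obtain

$$J^\Psi(\nu^*)\ge\kappa\Sigma(\Psi\mu)/R-o_{\mathbb P}(1/R).\tag{B.2}$$

Taking $\Psi(x,t)=x$ completes the proof of (a).

**Proof of (b).** Draw a batch, a sample from $\nu^*$, and then a pair $(X,Y)$ from their optimal plan. Let $\mathbb E'$ denote expectation given the data, and put $D=X-Y$. Then $X$ is uniform over the data, $Y$ has law $\nu^*$, and

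$$\mathbb E'\|D\|^2=J(\nu^*),\qquad\mathbb E'\|\Psi(X)-\Psi(Y)\|^2\ge J^\Psi(\nu^*).\tag{B.3}$$

*Step 1: stationarity.* With probability tending to one, $\Phi_\lambda\nu^*\in\mathcal M$ for small $|\lambda|$. On this event,

$$\mathbb E'\|X-\Phi_\lambda(Y)\|^2\ge J(\Phi_\lambda\nu^*)\ge J(\nu^*),$$

with equality at $\lambda=0$. Differentiating gives $\mathbb E'\langle D,\nabla\varphi(Y)\rangle=0$.

*Step 2: the quadratic term.* Write $S_0=\int\operatorname{tr}a^{1/2}dt$ and $S_\varphi=\int\operatorname{tr}(a^{1/2}\nabla^2\varphi)\,dt$, both under $\mu$. Take $\Psi=x+\lambda\nabla\varphi$. The sum of the singular values of $(I+\lambda\nabla^2\varphi)a^{1/2}$ is at least its trace. Hence

$$\Sigma(\Psi\mu)\ge\Sigma(\mu)+2\lambda\,\mathbb E[S_0S_\varphi].$$

Expand the square in Eq. (B.3), and use Eqs. (B.1) and (B.2). For every fixed real $\lambda$,

$$2\lambda R\,\mathbb E'\langle D,\nabla\varphi(X)-\nabla\varphi(Y)\rangle\ge2\lambda\kappa\,\mathbb E[S_0S_\varphi]-C\lambda^2-o_{\mathbb P}(1).$$

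Letting $\lambda$ be small, of either sign, gives

$$R\,\mathbb E'\langle D,\nabla\varphi(X)-\nabla\varphi(Y)\rangle\to\kappa\,\mathbb E[S_0S_\varphi]\quad\text{in probability}.$$

*Step 3: large displacements are negligible.* For $\theta>0$ take

$$\Psi(x)=\big(\theta\cos(x_j/\theta),\ \theta\sin(x_j/\theta)\big)_{j\le d}.$$

Its derivative is an isometry, so $\Sigma(\Psi\mu)=\Sigma(\mu)$. Also, $|\Psi(x)-\Psi(y)|\le\min(|x-y|,2\theta\sqrt d)$. Eqs. (B.1)–(B.3) therefore give

$$\frac34\,\mathbb E'\int|D|^2\mathbf 1_{|D|>4\theta\sqrt d}\,dt\le J(\nu^*)-J^\Psi(\nu^*)\le o_{\mathbb P}(1/R).$$

Since $\theta$ is arbitrary, $\mathbb E'\int\min(|D|^2,|D|^3)\,dt=o_{\mathbb P}(1/R)$.

*Step 4: conclusion.* The trapezoid rule gives

$$\varphi(x)-\varphi(y)=(x-y)\cdot\nabla\varphi(y)+\tfrac12(x-y)\cdot\big(\nabla\varphi(x)-\nabla\varphi(y)\big)+O\big(\min(|x-y|^2,|x-y|^3)\big).$$

Integrate in time, apply $\mathbb E'$, and use Steps 1–3. The data average of $\int\varphi(X(t),t)\,dt$ is $\mu[\varphi]+O_{\mathbb P}(n^{-1/2})$. This proves Eq. (8).

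**Proof of (c).** Theorem 1 of Fournier and Guillin (2015) bounds the mean squared $W_2$ error of an $M$-point empirical measure on $\mathbb R^d$ by $CM^{-2\gamma}$, for $\gamma<\min(1/4,1/d)$, when all moments are finite. The constant depends only on $d$, $\gamma$ and moment bounds. Applying this at each time gives $\tilde J(\tilde\nu)\le\tilde J(\mu)=O_{\mathbb P}(M^{-2\gamma})$.

Since $\nabla\varphi$ has linear growth, Cauchy–Schwarz shows that $\tilde\nu[\varphi]$ differs from the data average by at most $O_{\mathbb P}(1)\,\tilde J(\tilde\nu)^{1/2}$. ∎

## Appendix C. Proof of Theorem 3

**A law that beats the truth.** Take $T=1$. Apply Section A.3 with both processes equal to $X$ and with $\hat\alpha=\alpha$. Use the reverse water-filling correlations

$$\rho_m^2=(1-x_m^2)_+,\qquad R'=(1-2\eta)R,\qquad\eta=\delta^{1/4}.$$

Since $\int_0^\infty\log^+(1/x)\,dx=1$, Eq. (A.10) gives $\mathcal I\le R'$. Thus Lemma 4(b) applies.

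Set $Y=\mathbb E[X^*\mid\hat Z]$, and let $\nu$ be its law. By Jensen's inequality, $\nu$ inherits Eq. (A.2). The law of $(X^*,Y)$ is $(\eta,C\eta+o(1))$-spread, so Lemma 2 gives $L_M(\mu,\nu)\lesssim\mathbb E\|X^*-Y\|^2$.

The conditional mean is at least as accurate as any other predictor based on $\hat Z$. Predict the low modes by the entries of $\hat U$, the high modes by $\Xi(\alpha,(\rho_m\hat G_m^*))$, and the remaining modes by zero. The low modes contribute at most $CN\sum_{k\le K}\tau_k^2\approx0$. Lemma 3(b) and Eq. (A.10) then give

$$\mathbb E\|X^*-Y\|^2\lesssim\mathbb E\sum_mw_m(1-\rho_m^2)=\mathbb E\,\frac1\beta\sum_m\min(1,x_m^{-2})\le\mathbb E\,\frac{2R'}\beta\approx\frac{2\Sigma(\mu)}{\pi^2R}.$$

By Theorem 1, $L_M(\mu,\mu)\sim2A^2\Sigma(\mu)/(\pi^2R)$. This proves the inequality in (a).

**Density of SDE laws.** The map $\nu\mapsto L_M(\mu,\nu)^{1/2}$ is 1-Lipschitz for $W_2$. Uniform measures on $q\ge3$ smooth curves $g_1,\ldots,g_q$ are dense among laws with finite second moment. So it suffices to approximate such a measure by an SDE with $\hat\sigma=cI$. Assume $x_0=0$, and put $b=2+\max_j\sup|g_j|$.

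Divide $\mathbb R^d$ into $q$ congruent open sectors according to the angle of the first two coordinates. Given $\theta>0$, choose $0<\tau<\min(\theta,T/3)$ and compact convex sets $D_j$ with nonempty interior such that:

- $D_j$ lies in the intersection of sector $j$ with the unit ball;
- $\mathbb P\big(cB(\tau)\in\bigcup_jD_j\big)\ge1-\theta$.

By symmetry, each $D_j$ has probability at most $1/q$.

Modify $g_j$ on $[0,3\tau]$, within the ball of radius $b-1$, so that it equals a fixed interior point of $D_j$ on $[0,2\tau]$. Since $d\ge2$, the range of $g_i-g_j$ is Lebesgue-null. After arbitrarily small generic translations, we may therefore assume that $g_i(t)\ne g_j(t)$ for all $t$ and all $i\ne j$. The compact sets

$$E_j=\big(D_j\times[\tau,2\tau]\big)\cup\{(g_j(t),t):\tau\le t\le T\}$$

are then disjoint. Choose smooth cutoffs $\chi_j$, equal to one near $E_j$, with disjoint compact supports in $\{|x|<b\}$. Define

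$$\hat f(x,t)=\mathbf 1_{t\ge\tau}\sum_j\chi_j(x,t)\big[\dot g_j(t)-\lambda(x-g_j(t))\big].$$

On the event $Y(\tau)\in D_j$, and until the solution leaves $\{\chi_j=1\}$,

$$Y(t)=g_j(t)+e^{-\lambda(t-\tau)}\big(Y(\tau)-g_j(\tau)\big)+c\int_\tau^te^{-\lambda(t-u)}dB(u).$$

The sum of the first two terms lies in $D_j$ for $t\le2\tau$, and is within $2e^{-\lambda\tau}$ of $g_j(t)$ afterward. The last term tends to zero uniformly in $t$, almost surely, as $\lambda\to\infty$. So on this event the probability of leaving tends to zero, and $Y\to g_j$ in $L^2([\tau,T])$ in probability.

The drift vanishes outside the ball of radius $b$, so $\sup|Y|\le b+2c\sup|B|$. This bound is independent of $\lambda$, $\tau$ and $\theta$. Letting $\lambda\to\infty$ and then $\theta\to0$ therefore gives convergence in $W_2$ to the target law. For fixed $\lambda$, smoothing the indicator $\mathbf 1_{t\ge\tau}$ changes the law arbitrarily little, by Gronwall's inequality. This completes the proof of (a).

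**Proof of (b).** Suppose that (b) fails. Then along a sequence $M\to\infty$ there are SDEs with $\mathcal E\to0$ and $L_M(\mu,\nu_M)\le1.4\,L_M^{\inf}$.

Drive them and Eq. (1) with the same Brownian motion. Gronwall's inequality, using only the Lipschitz constant of Eq. (1), shows that their paths, drifts and diffusion coefficients converge in $L^2$ to those of $X$. Lemma 5 and part (a) now give

$$\kappa\Sigma(\mu)\le1.4\,A^{-2}\kappa\Sigma(\mu).$$

This is impossible, because $A^2>1.43$ and $\Sigma(\mu)>0$. ∎
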